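# DIVERGENCE OF THE X-GREEDY ALGORITHM FOR THE DYADIC AND HAAR DICTIONARIES IN SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct symmetric, uniformly convex, uniformly smooth norms on $\ell_p$ and $L_p(0,1)$, $1<p<\infty$, arbitrarily close to the usual ones, in which the X-Greedy Algorithm diverges for the dictionary of dyadic intervals. We do the same for the Haar system. For each $\omega$ satisfying a regularity condition, such a norm with modulus of smoothness $O(\omega)$ exists if and only if $\sum_n\omega^*(n^{1/p-1})<\infty$, where $\omega^*$ is the Young conjugate of $\omega$.

## 1. Introduction

The X-Greedy Algorithm (XGA) repeatedly subtracts from a vector its best one-term approximation from a dictionary. In Hilbert space it converges for every dictionary, by a theorem of Jones [J]. It converges weakly in uniformly convex, uniformly smooth spaces with a 1-unconditional basis [DKSTW].

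Strong convergence outside Hilbert space has been studied for several classical dictionaries. Livshits established it for the indicators of dyadic intervals in $L_p(0,1)$ (see [L2, CDGK]), and the Haar system is treated in [L3, DOSZ]. Causey, Dilworth, Gogyan and Kutzarova [CDGK] proved convergence for structured dictionaries in $\ell_p$-sums of smooth finite-dimensional spaces, and deduced it for the dyadic dictionary in $\ell_p$. Their argument depends on the $p$-additivity of the norm, and they ask in Remark 1 whether the result extends to more general norms.

We show that convergence for the dyadic dictionary is destroyed by an arbitrarily small change of norm, even if the new norm is symmetric, uniformly convex and uniformly smooth. The construction works in $\ell_p$ and in $L_p(0,1)$, including $p=2$, and also for the Haar system. We also determine, for moduli satisfying a regularity condition, exactly how smooth such a norm can be. If $p>2$, its modulus of smoothness can be $O(\tau^2)$. If $p\le2$, the modulus can be $O(\tau^p\log^\alpha(1/\tau))$ precisely when $\alpha>p-1$.

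The closest published example is that of Livshits [L1], who constructed a smooth space together with a dictionary for which the XGA diverges. Here the dictionary is prescribed, and the norm depends only on the distribution of a vector. We use the convex envelope method of Azagra, Le Gruyer and Mudarra [ALM] and an averaging argument in the manner of John and Zizler [JZ]. The use of widely separated scales to make a symmetric norm distinguish between blocks is classical; see, for example, [D].

## 2. Definitions and main result

All spaces are real. Fix $1<p<\infty$ and put $q=p/(p-1)$ and $s=\min(p,2)$. A dyadic interval is an interval $(k2^r,(k+1)2^r]$ with integers $k\ge0$ and $r$. The Haar function $h_J$ equals $1$ on the left half of $J$ and $-1$ on the right half. We regard sequences as functions on $(0,\infty)$ which are constant on the *unit intervals* $(i-1,i]$. The space $X$ and the dictionary $D$ will be one of the following:

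- (I) $X=\ell_p$, and $D$ consists of the indicators of dyadic intervals of length at least $1$;
- (II) $X=L_p(0,1)$, and $D$ consists of the indicators of dyadic intervals;
- (III) $X=L_p(0,1)$, and $D$ consists of the Haar functions and the constant $1$.

The usual norms of $X$ and $X^*$ are denoted by $\|\cdot\|$. Let $G$ be the group generated by the changes of sign together with the permutations of coordinates in case (I), or the invertible measure-preserving transformations in cases (II) and (III). It acts on both $X$ and $X^*$, and $\langle gf,gx\rangle=\langle f,x\rangle$. A norm is *symmetric* if it is $G$-invariant.

Given an equivalent norm $N$ on $X$, let
$$\sigma_1(x)=\inf\{N(x-\lambda d):d\in D,\ \lambda\in\mathbb R\}.$$
The XGA produces residuals $x_{n+1}=x_n-\lambda_{n+1}d_{n+1}$ with $N(x_{n+1})=\sigma_1(x_n)$. The algorithm of [CDGK] with weakness parameters $t_n>1$ requires only that

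- (i) $N(x_{n+1})\le\frac12N(x_n)$ if $\sigma_1(x_n)=0$;
- (ii) $N(x_{n+1})\le\min\{N(x_n),t_{n+1}\sigma_1(x_n)\}$ otherwise.

Convergence means that $N(x_n)\to0$. The modulus of smoothness of $N$ is
$$\rho_N(\tau)=\sup\{\tfrac12(N(x+\tau y)+N(x-\tau y))-1:\ N(x)=N(y)=1\}.$$
For the usual norm it has order $\tau^s$ at zero.

Call a convex function $\omega:[0,\infty)\to[0,\infty)$ *admissible* if $\omega(0)=0$, $\omega(1)=1$, $\omega(\tau)/\tau\to0$ as $\tau\to0$, and $\omega(\tau)/\tau^s$ is nonincreasing. Such a function satisfies $\omega(\tau)\ge\min(\tau,\tau^2)$. Put
$$\omega^*(u)=\sup_{\tau\ge0}(u\tau-\omega(\tau)),\qquad\theta(t)=\omega^*(t^{1/q}).$$
Since $\omega(\lambda^{1/p}\tau)\ge\lambda\omega(\tau)$ for $\lambda\le1$, and $\theta(1)\le1$, we have
$$\theta(\lambda t)\le\lambda\theta(t),\qquad\theta(t)\le t\qquad(0\le\lambda,t\le1).\tag{1}$$

**Theorem 1.** *Let $(X,D)$ be as in* (I), (II) *or* (III), *and let $\omega$ be admissible.*

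(a) *Suppose that $\sum_n\omega^*(n^{-1/q})<\infty$, and let $0<\varepsilon<1$. There are a symmetric, uniformly convex norm $N$ on $X$ with*
$$(1+\varepsilon)^{-1}\|x\|\le N(x)\le(1+\varepsilon)\|x\|,\qquad\rho_N=O(\omega),$$
*and a vector $x\ne0$ with the following property. At every step of the XGA applied to $x$, the best approximation exists and is unique, and the residual has norm at least $(1-\varepsilon)N(x)$.*

(b) *Suppose that $\sum_n\omega^*(n^{-1/q})=\infty$. If $N$ is any equivalent norm with $\rho_N=O(\omega)$, and $\sum_n(t_n-1)<\infty$, then the algorithm with weakness parameters converges for every $x\in X$.*

Part (a) is the main assertion and is proved in Sections 3 and 4. Part (b), which shows that it is sharp, is a counting argument.

**Proof of (b).** For $F\in X^*$ put $\|F\|_D=\sup_{d\in D}|F(d)|/\|d\|$. If $v$ is a linear combination of $n$ elements of $D$, then
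$$|F(v)|\le Cn^{1/q}\|F\|_D\|v\|.\tag{2}$$
Indeed, in cases (I) and (II), $v$ is a combination of the indicators of at most $2n$ disjoint intervals $U$. Each $U$ is a disjoint union of dyadic intervals, at most two of each length. Hence $|F(1_U)|\le C\|F\|_D|U|^{1/p}$, and (2) follows from Hölder's inequality.

In case (III), the normalized Haar system is unconditional, and a sum of $k$ distinct elements of it has norm comparable to $k^{1/p}$ [T]. So the $k$th largest normalized coefficient of $v$ has modulus at most $Ck^{-1/p}\|v\|$. Summing over $k\le n$ gives (2).

Suppose that $N(x_n)\downarrow r>0$. Let $F_n$ be a norming functional of $x_n$ for $N$, and choose $v\in\operatorname{span}D$ with $N(x_0-v)<r/2$. The vectors $v_n=x_n-(x_0-v)$ are bounded, are combinations of $O(n)$ elements of $D$, and satisfy $F_n(v_n)\ge r/2$. By (2), some $e=\pm d/N(d)$ has $F_n(e)\ge cn^{-1/q}$. With $y=x_n/N(x_n)$,
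$$N(y-\tau e)\le2+2\rho_N(\tau)-F_n(y+\tau e)\le1-c\tau n^{-1/q}+C\omega(\tau).$$
Minimizing over $\tau$ gives $\sigma_1(x_n)\le(1-\theta(c'/n))N(x_n)$ for some $0<c'<1$. Rule (i) applies only finitely often, so eventually
$$N(x_{n+1})\le t_{n+1}(1-\theta(c'/n))N(x_n).$$
As $\theta$ is monotone, $\sum\theta(c'/n)=\infty$. Thus $r=0$, a contradiction. $\square$

## 3. Two lemmas

We shall write down the residuals first and then fit a norm to them. The first lemma supplies the norm.

**Lemma 1.** *Let $\omega$ be admissible and $0<\eta<1/4$. Let $\mathcal P,\mathcal Q\subset X\times X^*$ be sets of pairs whose entries have norm at most $1+\eta$, with $\langle f,y\rangle=1$ for $(y,f)\in\mathcal P$. Suppose that, for some $c>0$,*
$$1-\langle h,gy\rangle\ge\omega^*(c\|h-gf\|)+c\|z-gy\|^{2p}\tag{3}$$
*whenever $(z,h)\in\mathcal Q$, $(y,f)\in\mathcal P$ and $g\in G$. Then there is a symmetric, uniformly convex norm $N$ such that $\rho_N=O(\omega)$,*
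$$(1-3\eta)N(x)\le\|x\|\le(1+2\eta)N(x),$$
*$N(y)\le1$ for $(y,f)\in\mathcal P$, and $\langle h,\cdot\rangle\le N$ for $(z,h)\in\mathcal Q$.*

**Proof.** Replace $\mathcal P$ and $\mathcal Q$ by their $G$-orbits. Add to $\mathcal Q$ all pairs $(0,h)$ with $\|h\|\le(1+2\eta)^{-1}$. For these the left side of (3) is at least $\eta/(1+2\eta)$, so (3) persists with a smaller $c<1$.

*A lower barrier.* Let $\xi(t)=t^{2p}$ on $[0,4]$, continued along its tangent for $t>4$. There is $C_0$ such that $\xi(a+b)\le C_0(\omega(a)+b^{2p})$ for all $a,b\ge0$. Put $\kappa=\min(c/C_0,4^{-2p}\eta)$ and
$$\Psi(x)=\sup_{(z,h)\in\mathcal Q}\big(\langle h,x\rangle+\kappa\xi(\|x-z\|)\big).$$
This function is convex, Lipschitz and $G$-invariant, and $\Psi(x)\ge\|x\|/(1+2\eta)$. On the ball of radius $2$ it is at most $(1+\eta)\|x\|+\eta$. It is uniformly convex on that ball, because $\|\cdot\|^{2p}$ is uniformly convex on bounded sets.

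Let $(y,f)\in\mathcal P$, $(z,h)\in\mathcal Q$ and $\tau=\|x-y\|$. Young's inequality and (3) give
$$\langle h-f,x\rangle\le\|h-f\|\tau-(1-\langle h,y\rangle)\le\omega(\tau/c)-c\|z-y\|^{2p}.$$
Also $\kappa\xi(\|x-z\|)\le c\omega(\tau)+c\|z-y\|^{2p}$. Therefore
$$\Psi(x)\le\langle f,x\rangle+(c^{-2}+1)\,\omega(\|x-y\|).\tag{4}$$

*Smoothing.* The function $\omega(t^{1/s})$ is nondecreasing, and its quotient by $t$ is nonincreasing. So its least concave majorant $\Omega$ satisfies $\omega(\tau)\le\Omega(\tau^s)\le2\omega(\tau)$. Put $w(x)=\Omega(\|x\|^s)$. In $X$ we have the standard inequality
$$\tfrac12(\|x+v\|^s+\|x-v\|^s)\le\|x\|^s+C\|v\|^s.$$
Since $\Omega$ is concave, nondecreasing and subadditive, it follows that
$$w(x+v)+w(x-v)-2w(x)\le C\omega(\|v\|).\tag{5}$$

For $k\ge1$ choose $A_k\ge c^{-2}+1$ such that $\operatorname{Lip}(\Psi)\tau\le\eta/k+A_k\omega(\tau)$ for all $\tau\ge0$. Let $\Phi_k$ be the convex envelope of the infimum of all the functions
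$$\langle f,x\rangle+A_kw(x-y)\quad((y,f)\in\mathcal P),\qquad\Psi(z)+\eta/k+A_kw(x-z)\quad(z\in X).$$
Each of them majorizes $\Psi$, by (4) and the choice of $A_k$. Thus $\Psi\le\Phi_k\le\Psi+\eta/k$, and $\Phi_k(y)\le1$ for $(y,f)\in\mathcal P$. Moreover, $\Phi_k$ satisfies (5) with constant $CA_k$. To see this, take a convex combination which nearly attains $\Phi_k(x)$ and translate all its points by $\pm v$, as in [ALM].

Choose $\alpha_k>0$ with $\sum\alpha_k=1$ and $\sum\alpha_kA_k<\infty$, and let $\Phi=\sum\alpha_k\Phi_k$. Then $\Phi$ is convex and $G$-invariant, satisfies (5) with some constant, and lies between $\Psi$ and $\Psi+\eta$. In particular it is Lipschitz on bounded sets. Since $\Phi_k\to\Psi$ uniformly and every $\alpha_k$ is positive, $\Phi$ is uniformly convex on the ball of radius $2$.

*The norm.* Let $N$ be the Minkowski functional of $\{\Phi\le1\}$. This set lies between the balls of radii $1-3\eta$ and $1+2\eta$. It contains the points $y$, and on it $\langle h,\cdot\rangle\le\Psi\le1$. The uniform convexity and Lipschitz property of $\Phi$ make $N$ uniformly convex.

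Finally, let $N(x)=1$ and let $F$ be a subgradient of $\Phi$ at $x$. Then $\|F\|\le C$ and $F(x)\ge1-\Phi(0)\ge1/2$. If $F(v)=0$, then $\Phi(x-v)\ge1$, so $\Phi(x+v)\le1+C\omega(\|v\|)$. By convexity and $\Phi(0)\le1/2$, we get $N(x+v)\le1+2C\omega(\|v\|)$.

Write a general small $v$ as $\lambda x+v'$, with $F(v')=0$ and $|\lambda|+\|v'\|\le C\|v\|$. Then
$$N(x\pm v)=(1\pm\lambda)N\Big(x\pm\frac{v'}{1\pm\lambda}\Big)\le1\pm\lambda+C\omega(\|v\|).$$
Hence $\rho_N=O(\omega)$. $\square$

The second lemma describes a short sequence of steps on one dyadic interval. The first step lowers the supremum of a function with small support, but spreads it over the whole interval. The second undoes the first, and the remaining steps remove the function.

Write $x^\sharp=|x|^{p-1}\operatorname{sgn}x$. Let $[f,x]$ be the integral of the product of the decreasing rearrangements of $|f|$ and $|x|$. It is subadditive in each variable and satisfies Hölder's inequality, and $\langle f,gx\rangle\le[f,x]$ for $g\in G$. Say that $f$ is *aligned* with $x$ if $f=\varphi(x)$ for an odd nondecreasing function $\varphi$ on the values of $\pm x$. In that case $\langle f,x\rangle=[f,x]$.

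Consider a step from $u$ in the direction $b_0$. We call a direction $b\ne b_0$ *redundant* for this step if $b=b_0$ on $\operatorname{supp}b_0$ and $u=0$ on the rest of $\operatorname{supp}b$.

Let $m$ be a power of two and $I=(0,m]$. Let $\mathcal B$ consist of the functions $1_J$ in cases (I) and (II), and $h_J$ in case (III), where $J$ is a dyadic subinterval of $I$ or $J=(0,2m]$.

**Lemma 2.** *There are $L\in\{5,6\}$, $m_0\ge64$ and $C$ such that for $m\ge m_0$ one can find functions $u_0,\dots,u_L$ and $b_1,\dots,b_L\in\mathcal B$, with $u_L=0$ and $u_{i-1}-u_i\in\mathbb Rb_i$, having the following properties.*

(a) *The $u_i$ take integer values in $[-8,8]$. Off a set of measure at most $14$, we have $|u_1|=1_I$ and $u_i=0$ for $i\ne1$. Also $\|u_i\|_p\le\|u_1\|_p$.*

(b) *For $1\le i\le L$ there is $\phi_i$ such that $\langle\phi_i,b_i\rangle=0$ and $\phi_i-u_i^\sharp/m$ is aligned with $u_i$.*

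(c) *For $1\le i\le L$ there is $\chi_i$ aligned with $u_{i-1}$. For each $b\in\mathcal B\setminus\{b_i\}$ which is not redundant for the $i$th step, there is $\chi_{i,b}$ with $\langle\chi_{i,b},b\rangle=0$. Both $\chi=\chi_i$ and $\chi=\chi_{i,b}$ satisfy*
$$[\chi,u_i]\le\langle\chi,u_{i-1}\rangle-1,\qquad[\chi,u_{i-1}]\le\langle\chi,u_{i-1}\rangle+C/m.\tag{6}$$

*The functions $u_i,b_i,\phi_i,\chi_i,\chi_{i,b}$ are supported in $I$ and constant on unit intervals. The last three have $L_1$-norm at most $C$, and hence also $L_q$- and $L_\infty$-norms at most $C$.*

**Proof.** In cases (I) and (II), take $A=(0,4]$, $B=(\frac m2,\frac m2+2]$, $V=(\frac m2+8,\frac m2+16]$, and
$$u_0=4\cdot1_A+4\cdot1_B-1_V,\qquad e=1_I.$$
In case (III), take $A=(0,8]$ and $B=(\frac m2,\frac m2+4]$, with left halves $A'$ and $B'$, and
$$u_0=6h_{A'}-6h_{B'}+2h_A-2h_B,\qquad e=h_I.$$
In this case $eu_0$ takes the values $8,-4,-2,-2$ on the quarters of $A$, and likewise on the quarters of $B$.

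Put $b_1=b_2=e$, $u_1=u_0-e$ and $u_2=u_0$. The subsequent steps remove the terms of $u_0$ in the order written. Then (a) holds for large $m$.

The functions $|u_0|$ and $|u_1|$ attain their maxima on the same set $Y$, which meets both halves of $I$. On $Y$, both $u_0$ and $u_1$ have the sign of $e$, and $|u_1|=|u_0|-1$. In particular, $e1_Y$ is aligned with both.

For (b), take $\phi_1=u_1^\sharp/m+\beta e1_Y$, with $\beta$ determined by $\langle\phi_1,e\rangle=0$. Since $\langle u_1^\sharp,e\rangle/m\to-1$, the number $\beta$ is positive and bounded for large $m$. Next,
$$\langle e1_Y,e\rangle>0>\langle\operatorname{sgn}u_0,e\rangle.$$
So we can take $\phi_2=u_0^\sharp+\beta'e1_Y+\beta''\operatorname{sgn}u_0$, with $\beta',\beta''\ge0$ independent of $m$. For $i\ge3$ take $\phi_i=u_i^\sharp$. On $\operatorname{supp}b_i$ this function vanishes in cases (I) and (II), and is constant in case (III).

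For (c) with $i=1$, note that (6) holds for $e1_{Y'}$ whenever $Y'\subset Y$ is a nonempty union of unit intervals. Take $Y'=Y$ for $\chi_1$. If $b$ is supported in one half of $I$, let $Y'$ be a unit interval in the other half. The element supported on $(0,2m]$ is redundant in cases (I) and (II). In case (III), take one unit interval from each half.

For $i=2$, use $\chi=\frac8m1_Q\operatorname{sgn}u_1$. Take $Q=I$ for $\chi_2$. For $\chi_{2,b}$, let $Q$ be the second quarter of $I$, the fourth quarter, or their union, chosen by the same rule as above; on these quarters $u_1=-e$. Then (6) follows for large $m$ from
$$\langle\chi,u_1\rangle\ge\|\chi\|_1\ge2,\qquad[\chi,u_1]\le\|\chi\|_1+C/m,\qquad[\chi,u_2]\le C/m.$$

For $i\ge3$, take $\chi_i=\operatorname{sgn}u_{i-1}$, which works because $\|u_i\|_1\le\|u_{i-1}\|_1-1$. The functions $\chi=\chi_{i,b}$ are listed below, where $V_r$ is the union of the first $r$ unit intervals of $V$. Every direction $b\ne b_i$ not listed is redundant.

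| Case | $i$ | $b$ | $\chi$ | $\langle\chi,u_{i-1}\rangle=[\chi,u_{i-1}]$ | $[\chi,u_i]$ |
|---|---|---|---|---|---|
| I, II | 3 | $1_J$, $J\not\supseteq A$ | indicator of the union of two of $(0,2]$, $(2,4]$, $B$ which miss $J$ | 16 | 10 |
| I, II | 3 | $1_J$, $J\supseteq I$ | $1_{A\cup B}-1_{V_6}$ | 30 | 16 |
| I, II | 4 | $1_J$, $J\not\supseteq B$ | indicator of a half of $B$ missing $J$ | 4 | 1 |
| I, II | 4 | $1_J$, $J\supseteq B\cup V$ | $1_B-1_{V_2}$ | 10 | 4 |
| I, II | 5 | $1_J$, $J\not\supseteq V$ | indicator of a half of $V$ missing $J$ | 4 | 0 |
| III | 3 | $b\ne h_{B'}$ | $h_{A'}-h_{B'}$ | 36 | 20 |
| III | 3 | $h_{B'}$ | $1_{(0,2]}$ | 16 | 12 |
| III | 4 | any | $-h_{B'}$ | 12 | 4 |
| III | 5 | any | $h_A$ | 16 | 8 |
| III | 6 | any | $-h_B$ | 8 | 0 |

In each row $\langle\chi,b\rangle=0$ and (6) holds. $\square$

## 4. The divergent sequence

Assume that $\sum\theta(1/n)<\infty$. The construction has two large parameters $\Gamma,K\ge1$ and a starting time $n_0$, chosen in that order. From now on, $c$, $C$ and the constants in $\asymp$ depend only on $p$ and $\omega$. The symbol $o(1)$ denotes a quantity which tends to zero as $n_0\to\infty$ with $\Gamma,K$ fixed, uniformly in all other variables. We take $n_0$ large whenever needed.

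**The blocks.** Put $\Theta(t)=\theta(t)+t^2$ and
$$\gamma_n=\frac2{n(n+1)}\sum_{k=1}^nk\,\Theta(1/k).$$
Then $(\gamma_n)$ is nonincreasing, $\gamma_n\ge\Theta(1/n)\ge n^{-2}$, and $\sum\gamma_n=2\sum\Theta(1/k)<\infty$. Hence $n\gamma_n\to0$. Since $n(n+1)\gamma_n$ is nondecreasing, $\gamma_j\asymp\gamma_n$ whenever $j\asymp n$.

Let $m_j$ be the least power of two not smaller than $\max(m_0,1/(j\gamma_j))$, and put
$$\mu_j=\frac1{j\log2},\qquad\nu_j=\frac{\mu_j}{m_j}\asymp\gamma_j.$$
Note that $m_j\to\infty$. For numbers $\ell_j\in2^{\mathbb Z}$, define the *blocks* $I_j$ and their heights $a_j$ by
$$I_j=(2^jm_j\ell_j,(2^j+1)m_j\ell_j],\qquad a_j=(\nu_j/\ell_j)^{1/p}.$$
In case (I) let $1\le\ell_j\to\infty$. In the other cases let $\ell_j\to0$, with all blocks in $(0,1)$. Choose the $\ell_j$ inductively, varying so fast that:

- (S1) the dyadic intervals $\tilde I_j=(2^j|I_j|,2^{j+1}|I_j|]$, which contain $I_j$, are disjoint;
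- (S2) if $j\ne j'$ and $a_j\ge a_{j'}$, then $a_j\ge9a_{j'}$ and $(a_j/a_{j'})^{p-1}\ge jj'm_jm_{j'}$;
- (S3) if $j\ne j'$, then $a_j^{p-1}a_{j'}\min(|I_j|,|I_{j'}|)\le2^{-j-j'}$.

Condition (S3) can be met because $a_j^{p-1}a_{j'}=(\mu_j/|I_j|)^{1/q}(\mu_{j'}/|I_{j'}|)^{1/p}$.

Transfer a function $u$ from $(0,m_j]$ to $I_j$ by the increasing affine map. Denote the result by $T_ju$ after multiplication by $a_j$, and by $T'_ju$ after multiplication by $a_j^{p-1}$. Then
$$\|T_ju\|^p=\nu_j\|u\|_p^p,\qquad\|T_j'f\|^q=\nu_j\|f\|_q^q,\qquad\langle T'_jf,T_ju\rangle=\nu_j\langle f,u\rangle,$$
and $[\cdot,\cdot]$ scales in the same way. On the $j$th block we use Lemma 2 with $m=m_j$.

**The residuals.** List the pairs $(i,j)$, with $1\le i\le L$ and $j\ge1$, as $(i_n,j_n)_{n\ge1}$, so that the products $\pi_n=i_nj_n$ are nondecreasing. Each positive integer occurs as a product between $1$ and $L$ times. Hence
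$$\frac nL\le\pi_n\le n,\qquad\frac n{L^2}\le j_n\le n,\qquad\frac{k-n}L-1\le\pi_k-\pi_n\le k-n\quad(k\ge n).\tag{7}$$
At time $n$ we perform step $i_n$ on block $j_n$. Thus, if $i(j,n)$ is the number of $k\le n$ with $j_k=j$, we set
$$x_n=\sum_jT_ju_{i(j,n)}.$$
The series converges because $\sum\nu_j<\infty$. We have $x_{n-1}-x_n\in\mathbb Rd_n$, where $d_n\in D$ is the copy of $b_{i_n}$ on $I_{j_n}$. By (7), $x_n$ vanishes on the blocks with $j<n/L^2$, and two steps on block $j$ are at least $j$ units of time apart.

The set $S_n=\{j:i(j,n)=1\}$ contains the integers in $(\pi_n/2,\pi_n)$ and lies in $[\pi_n/2,\pi_n]$. So $\sum_{j\in S_n}\mu_j=1+O(1/n)$. By Lemma 2(a),
$$\|x_n\|^p=\sum_{j\in S_n}\mu_j+\zeta_n,\qquad\zeta_n\to0,\qquad|\zeta_n-\zeta_{n-1}|\le C\gamma_n.\tag{8}$$
We shall arrange that, for $n\ge n_0$, the new norm of $x_n$ is
$$r_n=1+\Gamma\sum_{k>n}\gamma_k.$$

**The functionals.** Fix $n\ge n_0$ and write $(i,j)=(i_{n+1},j_{n+1})$, so that $j\ne j_n$. Obtain $f_n$ from $x_n^\sharp$ by replacing its restriction to $I_{j_n}$ with $T'_{j_n}\phi_{i_n}$, and adding $KT'_j\chi_i$. Then $\langle f_n,d_n\rangle=0$.

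Let $d\in D\setminus\{d_{n+1}\}$ be nonredundant for the step from $x_n$ to $x_{n+1}$, and let $J=\operatorname{supp}d$. We define $f_{n,d}$, with $\langle f_{n,d},d\rangle=0$, as follows.

1. If $J$ meets at most one block and misses $I_j$, replace $f_n$ by zero on the block it meets, if there is one.
2. If $J$ meets only the block $I_j$, replace $f_n$ on $I_j$ by $KT'_j\chi_{i,b}$. Here $b\in\mathcal B$ corresponds to $d$ if $J\subset I_j$. Otherwise $d$ is constant on $I_j$, and $b$ is the element supported on $(0,2m_j]$. In either case $b\ne b_i$, and $b$ is not redundant.
3. If $J$ meets at least two blocks, put $f_{n,d}=f_n-\langle f_n,d\rangle d/|J|$.

In the third case, (S1) shows that $J$ contains $\tilde I_{j'}$ whenever it meets $I_{j'}$. The correction term therefore has norm at most
$$\|f_n\|\Big(\frac{|J\cap\operatorname{supp}f_n|}{|J|}\Big)^{1/p}\le\|f_n\|\Big(\sum_{j'\ge n/L^2}2^{-j'}\Big)^{1/p}=o(1)\gamma_n.\tag{9}$$

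A *test pair* $(f,r)$ at time $n$ is either $(f_n,r_n)$ or one of the pairs $(f_{n,d},\frac12(r_n+r_{n+1}))$. Apart from the correction (9), $f$ differs from $x_n^\sharp$ on at most three blocks, all with index at least $n/L^2$. The $q$th powers of the norms of the deleted pieces are at most $C/n$. Those of the inserted pieces are at most $CK^q\gamma_n=o(1)/n$. Hence
$$\|f-x_n^\sharp\|^q\le C/n.\tag{10}$$
Put $\beta=\langle f,x_n\rangle/r$, $\hat f=f/\beta$ and $y_n=x_n/r_n$. By (8) and (10), each of $\beta$, $\|\hat f\|$ and $\|y_n\|$ is $1+o(1)$.

**Lemma 3.** *One can choose $\Gamma$ and $K$ so that, for all large $n_0$, there is $c_1>0$ with*
$$1-\langle\hat f,gy_k\rangle\ge\omega^*(c_1\|\hat f-g\hat f_k\|)+c_1\|y_n-gy_k\|^{2p}$$
*for all $n,k\ge n_0$, all $g\in G$ and all test pairs $(f,r)$ at time $n$.*

**Proof.** We estimate
$$M:=\beta r_k(1-\langle\hat f,gy_k\rangle)=\beta(r_k-r)+\langle f,x_n-gx_k\rangle.$$
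Put $l=\min(n,k)$, $l'=\max(n,k)$, $\Delta=(l'-l)/l'$, and
$$E=\int_{\{x_n\ne gx_k\}}(|x_n|^p+|gx_k|^p)\le3.$$

*Step 1: distant times give large $E$.* By (S2), the modulus of a residual can equal $a_j$ only on $I_j$. Suppose that $j\in S_{l'}\setminus S_l$. Then $|x_{l'}|=a_j$ on a set of measure at least $(m_j-14)\ell_j$, whereas $|x_l|=a_j$ on a set of measure at most $14\ell_j$. Since $g$ preserves the distribution of the modulus,
$$E\ge\tfrac12\sum_{j\in S_{l'}\setminus S_l}\mu_j.$$
The sum includes all integers strictly between $\max(\pi_l,\pi_{l'}/2)$ and $\pi_{l'}$. By (7) there are at least $(l'-l)/(2L)-2$ of them, and each has $\mu_j\ge1/l'$. Thus
$$\Delta\le C(E+1/l).\tag{11}$$

Also $\sum_{l<j\le l'}\gamma_j=o(1)\Delta$. Indeed, if $l'\le2l$ the sum is at most $2l\gamma_l\Delta$, and otherwise $\Delta\ge1/2$. Combining this with (8) and (11), we obtain
$$|r_k-r|+|r_k-r_n|+\big|\|x_n\|^p-\|x_k\|^p\big|\le C/l+o(1)E.\tag{12}$$

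*Step 2: large $E$.* Any two distinct values $a,b$ of the functions $\pm x_n,\pm x_k$ satisfy $|a-b|\ge\max(|a|,|b|)/9$. By homogeneity and the equality case of Young's inequality,
$$\tfrac1q|a|^p+\tfrac1p|b|^p-a^\sharp b\ge c(|a|^p+|b|^p).$$
The left side vanishes for $a=b$. Integrating gives
$$\langle x_n^\sharp,x_n-gx_k\rangle\ge cE+\tfrac1p(\|x_n\|^p-\|x_k\|^p).\tag{13}$$
By (10), replacing $x_n^\sharp$ with $f$ changes the left side by at most $Cl^{-1/q}E^{1/p}$. Using (12) and Young's inequality, we get $M\ge cE-C/l$. Hence there is $\Lambda\ge1$ such that
$$M\ge cE\qquad\text{if }E\ge\Lambda/l.\tag{14}$$
If $E<\Lambda/l$, then (11) gives $\Delta\le C/l$, and so $|n-k|\le W$ for a constant $W$. Both $\Lambda$ and $W$ are independent of $\Gamma$ and $K$.

*Step 3: $E<\Lambda/l$ and $r\ne r_k$.* We show that
$$M\ge\gamma_n.\tag{15}$$
By (9), we may discard any correction term in $f$ at a cost of $o(1)\gamma_n$. Denote restrictions to $I_j$ by a superscript $j$. We have
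$$\langle f,gx_k\rangle\le\sum_{j,j'}[f^j,x_k^{j'}].$$
Here $|f^j|\le CKa_j^{p-1}$, and $f^j=0$ for $j<n/L^2$. By (S3), the terms with $j\ne j'$ have sum $o(1)\gamma_n$. Consequently
$$M\ge\beta(r_k-r)+\sum_j\delta_j-o(1)\gamma_n,\qquad\delta_j=\langle f^j,x_n^j\rangle-[f^j,x_k^j].$$

Suppose that block $j$ does not change between times $n$ and $k$. Then $\delta_j=0$ by alignment, unless $f^j=KT_j'\chi_{i,b}$. This exception occurs only for $j=j_{n+1}$, and then (6) gives $\delta_j\ge-CK\nu_j/m_j=-o(1)\gamma_n$.

The steps at times within $W$ of $n$ concern distinct blocks, and all these blocks have $\nu_j\asymp\gamma_n$. Suppose that a block $j\ne j_{n+1}$ changes between times $n$ and $k$. If $x_n^j=T_ju_1$ and $f^j=T_j'u_1^\sharp$, then $\delta_j\ge0$ by Hölder's inequality and Lemma 2(a). Otherwise $f^j=T'_j\phi$ with $\|\phi\|_1\le C$. In both cases
$$\delta_j\ge-C_1\gamma_n,$$
with $C_1$ independent of $\Gamma$ and $K$.

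The block $j=j_{n+1}$ changes exactly when $k>n$. In that event, (6), subadditivity and the preceding argument give $\delta_j\ge K\nu_j-C_1\gamma_n$.

Since $1/2\le\beta\le2$, we conclude that
$$M+o(1)\gamma_n\ge\begin{cases}(n-k)(\Gamma/2-C_1)\gamma_n,&k<n,\\[2pt] \Gamma\gamma_{n+1}/4,&k=n,\\[2pt] \big(cK-W(2\Gamma+C_1)\big)\gamma_n,&k>n.\end{cases}$$
In the middle case we used $r_n-r=\Gamma\gamma_{n+1}/2$. Recall that $\gamma_{n+1}\ge\frac n{n+2}\gamma_n$. Taking $\Gamma=2C_1+8$ and then $K$ large gives (15).

*Step 4: $E<\Lambda/l$ and $r=r_k$.* Now $k=n$ and $f=f_n$. Put $\kappa=1/(2m_{j_n})\asymp n\gamma_n$. By Lemma 2, $f_n-\kappa x_n^\sharp$ is aligned with $x_n$ on each block. On the support of $x_n^j$, its modulus lies between $a_j^{p-1}/(2m_j)$ and $CKa_j^{p-1}$.

Only indices $j\ge n_0/L^2$ occur. So (S2) shows that these ranges are disjoint and are ordered in the same way as the $a_j$. Hence $f_n-\kappa x_n^\sharp$ is aligned with $x_n$ globally. By (13),
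$$M\ge\kappa\langle x_n^\sharp,x_n-gx_n\rangle\ge cn\gamma_nE\ge c\,\Theta(E/\Lambda).\tag{16}$$
The last inequality holds because $\Theta(t)/t$ is nondecreasing and $E/\Lambda<1/n$.

*Step 5: conclusion.* Let
$$R=\|\hat f-g\hat f_k\|^q+\|y_n-gy_k\|^p.$$
We have $\|x_n-gx_k\|^p+\|x_n^\sharp-gx_k^\sharp\|^q\le CE$. By (10) and (12), the normalizing factors $\beta$ of $f$ and $f_k$ differ by at most $C(E+1/l)^{1/q}$. Using (10) and (12) again, we find
$$R\le C(E+1/l).$$
Thus $R\le CE$ in the situation of (14), and $R\le C/n$ in that of (15).

In the situation of (16), $f_n=\varphi(x_n)$ for an odd function $\varphi$ with $|\varphi(a)|\le CK|a|^{p-1}$. Then $gf_n=\varphi(gx_n)$, and so $R\le CK^qE$.

Recall that $\Theta(t)\le2t$ on $[0,1]$ and $\gamma_n\ge\Theta(1/n)$. In all three situations we therefore have $M\ge c_2\Theta(c_2R)$, for a small $c_2>0$ which may depend on $K$. Since $\beta r_k\le2$, (1) gives
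$$1-\langle\hat f,gy_k\rangle\ge\Theta(c_2^2R/2).$$
The lemma follows from the definition of $\Theta$. $\square$

**Proof of Theorem 1(a).** Choose $\eta$ small in terms of $\varepsilon$, and then $n_0$ large. Let $\mathcal P=\{(y_n,\hat f_n):n\ge n_0\}$. Let $\mathcal Q$ consist of all $(y_n,\hat f)$ arising from test pairs at times $n\ge n_0$. By Lemma 3 we may apply Lemma 1. The resulting norm $N$ has the required geometric properties, and $N(x_n)=r_n$ for $n\ge n_0$.

We check that $x_{n+1}$ is the unique greedy residual of $x_n$. Since $\hat f_{n+1}$ annihilates $d_{n+1}$,
$$N(x_n-\lambda d_{n+1})\ge\langle\hat f_{n+1},x_{n+1}\rangle=r_{n+1}.$$
By strict convexity, equality holds only at $x_{n+1}$. If $d\ne d_{n+1}$ is not redundant, then
$$N(x_n-\lambda d)\ge\langle\hat f_{n,d},x_n\rangle=\tfrac12(r_n+r_{n+1})>r_{n+1}.$$
Finally, let $d$ be redundant and $\lambda\ne0$. Change the sign of $x_n-\lambda d$ on $\operatorname{supp}d\setminus\operatorname{supp}d_{n+1}$. This gives a different vector of the same norm, and the midpoint of the two is $x_n-\lambda d_{n+1}$. Hence $N(x_n-\lambda d)>r_{n+1}$.

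The XGA applied to $x=x_{n_0}$ therefore produces exactly the sequence $(x_n)_{n\ge n_0}$. All its terms have norm greater than $1$, while $N(x)=r_{n_0}=1+o(1)$. $\square$

**Corollary 1.** *For $1<p<\infty$ there are symmetric, uniformly convex, uniformly smooth norms on $\ell_p$, arbitrarily close to the usual norm, with the following property. For a dictionary which is structured in the sense of* [CDGK] *with respect to a blocking of the unit vector basis, the algorithm has a divergent realization for every choice of weakness parameters.*

**Proof.** The dyadic dictionary is structured with respect to the projections onto the first $2^n$ coordinates [CDGK, proof of Corollary 2]. Apply Theorem 1(a) with $\omega(\tau)=\tau^a$, where $1<a<s$. Exact greedy steps satisfy (ii) for every $(t_n)$. $\square$

**Remark 1.** Thus symmetry, uniform convexity and uniform smoothness together cannot replace $p$-additivity in [CDGK]. We do not claim that $N$ is an Orlicz norm, and we do not decide that special case of their question.

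**Corollary 2.** *Let $(X,D)$ be as in* (I), (II) *or* (III).

(a) *If $p>2$, the norm in Theorem 1*(a) *can be chosen with $\rho_N(\tau)=O(\tau^2)$.*

(b) *Let $1<p\le2$ and $\alpha\ge0$, and consider equivalent norms with $\rho_N(\tau)=O(\tau^p\log^\alpha(1/\tau))$ as $\tau\to0$. If $\alpha\le p-1$, the algorithm converges in every such norm whenever $\sum(t_n-1)<\infty$. If $\alpha>p-1$, the XGA diverges in some such norm which is symmetric, uniformly convex and arbitrarily close to the usual one.*

**Proof.** For (a), take $\omega(\tau)=\tau^2$. The series is a multiple of $\sum n^{-2/q}$, and $q<2$.

For (b), let $\omega(\tau)=\tau^p(\log(b/\tau)/\log b)^\alpha$ on $(0,1]$, continued along its tangent at $1$. This function is admissible for large $b$, and
$$\omega^*(n^{-1/q})\asymp n^{-1}(\log n)^{-\alpha/(p-1)}.$$
The series converges exactly when $\alpha>p-1$. $\square$

**Remark 2.** For $p\le2$, Theorem 1(b) applies in particular to the usual norm. For $p>2$, Theorem 1 says nothing about that norm. In this range the convergence theorems for the dyadic dictionary fail after a small symmetric perturbation which preserves the order of smoothness.
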